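# CURVATURE, ISOTROPIC INITIALIZATION, AND SIGNAL PROPAGATION THROUGH INFINITE DEPTH IN HYPERBOLIC RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a randomly initialized hyperbolic residual network forget its input, scramble it, or carry it through arbitrary depth? We answer this question in every dimension $d\ge2$ for layers whose branch has a rotation-invariant output and is attached by parallel transport from a base point. The main result is a sharp inequality for the expected logarithmic separation of two inputs. For arbitrary measurable branches and residual scales, it implies that each input almost surely has an infinite-depth limit in the closed Poincaré ball, and that two given inputs almost surely have different limits. For differentiable branches, it bounds the intrinsic growth rate below by an explicit function of curvature times residual length, whatever the covariant derivative. If the base point is fixed and the branches are independent and satisfy a relative mean-square Lipschitz condition, this bound is the exact rate. The distortion of the ball-coordinate distance between two given inputs from a bounded set is then bounded in probability, uniformly in depth, dimension, and residual scale. Gaussian ReLU branches with a bias satisfy the condition for $d\ge3$. For Gaussian output weights, smooth normalized features, and a fixed scale, we also determine all Jacobian singular values up to factors bounded in depth.

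## 1 INTRODUCTION

The theory of signal propagation asks what a deep random network does to a pair of inputs. In an ordered phase their representations merge, and in a chaotic phase small differences are amplified without bound (Poole et al., 2016; Schoenholz et al., 2017). Euclidean networks avoid both outcomes through tuning. For residual networks, the usual prescription is to shrink the branches with depth (Hayou et al., 2021; Marion et al., 2022).

Anonymous (2027) studies residual layers $x\mapsto\exp_x(hV(x))$ in curvature $-\kappa^2$. Along an aligned reference trajectory with displacement $z=\kappa h\|V\|$ and transverse damping $a$, that paper finds the gain $\cosh z-a\sinh z/z$ and a transition from contraction to expansion. The result needs a prescribed covariant derivative, and its nonlinear consequences hold in small neighborhoods of one trajectory. It leaves open what happens at a random initialization and for inputs at arbitrary distance.

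We show that the contracting phase disappears when the output of the branch is rotation invariant, as it is after a centered Gaussian linear layer. The relevant quantity is

$$
\gamma_d(z)=\mathbb E\log(\cosh z+\omega_1\sinh z),\qquad \omega\text{ uniform on }S^{d-1}, \tag{1}
$$

which lies between $(1-1/d)\log\cosh z$ and $\log\cosh z$. No damping can bring the growth rate below $\gamma_d(z)$.

This expansion need not be chaotic. For Möbius residual layers with Lipschitz branches, it is accounted for entirely by the conformal factor of the Poincaré ball. In the ball coordinates that the branches read, two inputs neither merge nor separate by an unbounded factor, and no rescaling with depth is needed.

The contributions, all for isotropic networks as defined in Section 3, are these.

1. We prove a sharp two-point inequality, valid at all distances and residual scales (Theorem 4.1).
2. We deduce that infinite-depth limits exist and separate any given pair of inputs, with no regularity of the branches (Theorem 4.2).
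3. Under a mean-square Lipschitz condition, we bound the distortion on both sides, uniformly in depth, dimension, and scale (Theorem 4.3).
4. We prove that $\gamma_d$ bounds the intrinsic growth rate of differentiable networks from below, with equality under the same condition (Theorem 4.4). For smooth normalized Gaussian networks we find the whole spectrum and the local structure of the limit map (Theorem 4.6).

## 2 RELATED WORK

**Signal propagation and residual scaling.** Mean-field and free-probability analyses describe wide Euclidean networks (Yang & Schoenholz, 2017; Pennington et al., 2017; Tarnowski et al., 2019). At finite width, Kogler et al. (2026) choose initializations through the Lyapunov exponent of leaky ReLU networks, and Caesar (2026) studies the shift of the edge of chaos. Our results hold at finite dimension, and the lower bounds place no restriction on activations or hidden layers.

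**Stability of hyperbolic layers.** Our layers have the exponential-map form of Katsman et al. (2023) and include Möbius addition of a branch output (Ganea et al., 2018). The closest work is Anonymous (2027), whose sensitivity measure and radially transported fields we adopt. Ghirardelli et al. (2025) give step-size conditions for nonexpansive Euler steps in constant curvature. Murari et al. (2026) construct nonexpansive Busemann layers, and Alvarado & Burgos (2026) study stochastic dynamics of subhomogeneous layers. These results rest on structural conditions on each layer, whereas ours rest on a symmetry of the initialization.

**Geometric and dynamical foundations.** A single input performs a geodesic random walk. For identically distributed steps, its convergence to the boundary and the drift formula behind (1) are classical (Furstenberg, 1963). The new question concerns two walks coupled through a shared nonlinear branch. Averaging over a circle of rotations and applying subharmonicity is Herman's method (Herman, 1983). For $d=2$, $\gamma_d$ is the expression in the Herman–Avila–Bochi formula (Avila & Bochi, 2002), up to normalization. We combine this method with a projection to a hyperbolic plane that retains the sharp constant in every dimension.

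## 3 PRELIMINARIES

**Hyperbolic geometry.** Let $d\ge2$ and $\kappa>0$. We identify $\mathbb H^d_\kappa$ with the open unit ball $\mathbb B$, with length element $2|dx|/(\kappa t_x^2)$, where $t_x=\sqrt{1-|x|^2}$. Single bars denote Euclidean norms. The Riemannian and Euclidean operator norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_E$. The distance satisfies

$$
\sinh\frac{\kappa d_\kappa(x,y)}2=\frac{|x-y|}{t_xt_y}. \tag{2}
$$

For $x,a\in\mathbb B$, set

$$
N(x,a)=1+2\langle x,a\rangle+|x|^2|a|^2,\qquad w(x,a)=\frac{a+|a|^2x}{N(x,a)},\qquad g(x,a)=\frac{t_a}{\sqrt{N(x,a)}}.
$$

Möbius addition obeys

$$
x\oplus a=x+t_x^2\,w(x,a),\qquad t_{x\oplus a}=t_x\,g(x,a). \tag{3}
$$

We also use the auxiliary distance $\delta(x,y)=|(x,t_x)-(y,t_y)|$, which satisfies $|x-y|\le\delta(x,y)\le2$.

**Frames.** A frame field assigns a linear isometry $E(x):\mathbb R^d\to T_x\mathbb H^d_\kappa$ to each point. It is *radial* if $E(x)=\mathcal P_{p\to x}U$, where $U$ is an orthonormal frame at a base point $p$ and $\mathcal P$ is parallel transport along the geodesic. It is *admissible* if it is radial, or if $d$ is even and all the frames $E(x)$ have the same orientation.

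**Isotropic networks.** Consider

$$
F_\ell(x)=\exp_x\big(h_\ell E_\ell(x)Q_\ell f_\ell(x)\big),\qquad \Phi_L=F_{L-1}\circ\cdots\circ F_0 .
$$

The scales $h_\ell\ge0$, admissible frame fields $E_\ell$, and branches $f_\ell:\mathbb B\to\mathbb R^d$ are jointly measurable. They may be random and may depend on earlier layers. Let $\mathcal F_\ell$ be generated by the data of layers $0,\dots,\ell-1$, and let $\mathcal G_\ell$ also include $(h_\ell,E_\ell,f_\ell)$. The network is *isotropic* if each $Q_\ell$ is Haar distributed on $SO(d)$ and independent of $\mathcal G_\ell$.

If the branch ends with a fresh matrix of independent, identically distributed centered Gaussian entries, inserting $Q_\ell$ does not change its law. Such networks are therefore covered without an explicit rotation.

We write $x_\ell=\Phi_\ell(x)$ and

$$
z_\ell=\kappa h_\ell|f_\ell(x_\ell)|,\qquad \lambda_L(x)=\frac1L\log\|D\Phi_L(x)\|_{\rm op}.
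$$

**Regular networks.** When $E_\ell$ is the radial transport of the standard frame at $0$, the layer is (Ganea et al., 2018)

$$
F_\ell(x)=x\oplus Q_\ell m_\ell(x),\qquad m_\ell=\tau(\kappa h_\ell f_\ell),\qquad \tau(v)=\tanh(|v|/2)\frac v{|v|}.
$$

An isotropic network of this form is *$\Lambda$-regular* if each $(h_\ell,f_\ell)$ is independent of $\mathcal F_\ell$ and

$$
\mathbb E\,\delta\big(m_\ell(x),m_\ell(y)\big)^2\le\Lambda^2\,\delta(x,y)^2\;\mathbb E|m_\ell(x)|^2\qquad\text{for all }x,y,\ell. \tag{4}
$$

This compares the variation of the branch with its size. It does not require the branch to be small.

## 4 SIGNAL PROPAGATION WITHOUT AN ORDERED PHASE

The first result concerns one layer. The two branch values are arbitrary and share the same rotation.

**Theorem 4.1.** *Let $E$ be admissible, let $x\ne y$, and let $v,\tilde v\in\mathbb R^d$. For $Q$ Haar distributed on $SO(d)$, put $x'=\exp_x(E(x)Qv)$ and $y'=\exp_y(E(y)Q\tilde v)$. Then*

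$$
\mathbb E\log\sinh\frac{\kappa d_\kappa(x',y')}2\ \ge\ \log\sinh\frac{\kappa d_\kappa(x,y)}2+\frac{\gamma_d(\kappa|v|)+\gamma_d(\kappa|\tilde v|)}2, \tag{5}
$$

*with equality whenever $E$ is radial and $v=\tilde v$. Moreover,*

$$
\mathbb E\log|x'-y'|\ge\log|x-y|. \tag{6}
$$

*Proof.* See Appendix A. □

Inequality (6) makes the logarithmic separation a submartingale. Since the ball is bounded, this submartingale is bounded above and must converge.

**Theorem 4.2.** *In every isotropic network, for each input $x$, the limit $\Phi_\infty(x)=\lim_L\Phi_L(x)$ exists almost surely in the closed ball. For $x\ne y$,*

$$
\mathbb E\log|\Phi_\infty(x)-\Phi_\infty(y)|\ge\log|x-y|.
$$

*In particular, $\Phi_\infty$ is almost surely injective on any given countable set of inputs.*

*Proof.* See Appendix A. □

Regularity supplies the opposite bound.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. In a $\Lambda$-regular network, let $x\ne y$ lie within hyperbolic distance $R$ of $0$, and set*

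$$
S_L=\log\frac{|\Phi_L(x)-\Phi_L(y)|}{|x-y|},\qquad B=\log\cosh\frac{\kappa R}2+C(1+\Lambda)^2 .
$$

*Then $\mathbb ES_L\ge0$ for all $L$, $\mathbb E\sup_LS_L\le B$, and*

$$
\mathbb P\Big(\sup_{L\ge0}|S_L|>u\Big)\le\frac{2B}u\qquad(u>0).
$$

*Proof.* See Appendix B. □

The estimate controls all depths at once. For given $\Lambda$ and $\kappa R$, it does not depend on the dimension, the scales $h_\ell$, or the initial separation.

We next turn to the intrinsic growth rate.

**Theorem 4.4.** *Fix an input $x$ of an isotropic network. Suppose that almost surely each $f_\ell$ and $E_\ell$ is differentiable at $x_\ell$. Put $\bar\gamma_L=L^{-1}\sum_{\ell<L}\gamma_d(z_\ell)$. Then the following hold almost surely.*

1. *$\liminf_L\big(\lambda_L(x)-\bar\gamma_L\big)\ge0$.*
2. *If the network is $\Lambda$-regular for some $\Lambda$, then $\lambda_L(x)=\bar\gamma_L+o(1)$ and $\kappa d_\kappa(x,x_L)/L=\bar\gamma_L+o(1)$.*

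*Proof.* See Appendices A and B. □

At constant displacement $z>0$, the rate is therefore at least $\gamma_d(z)>0$. This applies to the branches of Anonymous (2027), with any damping and with base points following a reference input, once their outputs are randomly rotated. The contracting phase in that paper depends on a fixed orientation between the input and the output of the branch.

### 4.1 GAUSSIAN NETWORKS

Let $f_\ell=W_\ell\phi_\ell$, where $W_\ell\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/d)$ entries and $\phi_\ell:\mathbb B\to\mathbb R^n$ is a feature map. All these matrices and feature maps are independent. We use deterministic scales and the radial frame at $0$.

**Proposition 4.5.** *Suppose $d\ge3$, $|\phi_\ell|\ge1$, and $\mathbb E|\phi_\ell(x)-\phi_\ell(y)|^2\le\Lambda_0^2|x-y|^2$ for all $x,y,\ell$. Then the network is $C\Lambda_0$-regular for every sequence of scales, where $C$ is absolute.*

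*Proof.* See Appendix C. □

An example is $\phi_\ell(x)=(1,\operatorname{ReLU}(A_\ell x+c_\ell))$, where the first coordinate supplies the output bias and $A_\ell$ has independent $\mathcal N(0,2/(n-1))$ entries. Here $\Lambda_0^2=2$.

For smooth normalized features we can describe the entire Jacobian. We write $\asymp$ when a ratio stays between two positive random constants that do not depend on $L$.

**Theorem 4.6.** *Let $d\ge2$ and $h_\ell=h>0$. Let the $\phi_\ell$ be deterministic $C^1$ maps with $|\phi_\ell|=1$ and a common Euclidean Lipschitz constant. Put $\lambda=\mathbb E\gamma_d(\kappa h|Z|)$, where $Z\sim\mathcal N(0,I_d/d)$.*

1. *For each $x$, the intrinsic singular values $\sigma_1\ge\dots\ge\sigma_d$ of $D\Phi_L(x)$ almost surely satisfy*
$$
\sigma_1\asymp\cdots\asymp\sigma_{d-1}\asymp e^{\kappa d_\kappa(x,x_L)}=e^{\lambda L+o(L)},\qquad\sigma_d\asymp1 .
$$
*The Lyapunov spectrum is thus $(\lambda,\dots,\lambda,0)$, whatever the features.*
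2. *Almost surely, on an open set of full Lebesgue measure, $\Phi_L$ converges locally in $C^1$ to a submersion into $S^{d-1}$. Hence $\Phi_\infty$ sends every input distribution with a density to a distribution with a density on the sphere.*

*Proof.* See Appendix C. □

The second statement excludes rank collapse: $d$ independent samples from such an input distribution almost surely have linearly independent limits.

## 5 SHARPNESS OF THE RESULTS

**The rate.** Symmetrizing (1) in $\omega_1$ gives

$$
\gamma_d(z)=\tfrac12\mathbb E\log\big(\omega_1^2+(1-\omega_1^2)\cosh^2z\big).
$$

Monotonicity and concavity of the logarithm, with $\mathbb E\omega_1^2=1/d$, give the bounds stated in the introduction. Direct integration yields $\gamma_2(z)=2\log\cosh(z/2)$ and $\gamma_3(z)=z\coth z-1$. Constant branches give equality in (5) and are $0$-regular. Thus the rate in Theorems 4.1 and 4.4 is optimal for every $d$ and $z$.

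**The frames.** Arbitrary oriented frames cannot be allowed in Theorem 4.1 when $d$ is odd. Place $y$ at distance $\varepsilon$ from $x$ in the first frame direction. Let the two frames differ, after transport, by $\operatorname{diag}(1,-1,\dots,-1)\in SO(d)$, and take $\tilde v=-v$ with $|v|=\varepsilon/4$. As $\varepsilon\to0$, the expected increment in (5) tends to $\mathbb E\log(1-\omega_1/2)<0$. This is a reflection coupling (Lindvall & Rogers, 1986).

**The order of quantifiers.** In the setting of Theorem 4.6, almost surely the maps $\Phi_L$ have no common Lipschitz constant for $\delta$. By (3), each extends continuously as the identity on the sphere. A common constant would give, by Arzelà–Ascoli, a continuous retraction of the closed ball onto the sphere, which is impossible.

## 6 CONCLUSIONS AND FUTURE WORK

Isotropic hyperbolic residual networks have no ordered phase at any residual scale. Regular ones also keep the ball-coordinate distortion of a given pair bounded through infinite depth. Their intrinsic growth rate is determined by the dimension and the displacements $\kappa h_\ell|f_\ell|$ alone.

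Two questions remain. Can the singular-value ratios in Theorem 4.6 be bounded uniformly in dimension? How much anisotropy must training introduce before an ordered phase appears?

## A PROOFS OF THE LOWER BOUNDS

In all proofs we rescale the metric so that $\kappa=1$. Here we also use the hyperboloid model, with points $X=(X_0,\bar X)$, origin $o=(1,0)$, and $\cosh d(X,Y)=X_0Y_0-\langle\bar X,\bar Y\rangle$. The ball point $x$ corresponds to $(1+|x|^2,2x)/(1-|x|^2)$. We write $\mathbb E_\theta$ for the average over a uniform angle.

**Lemma A.1.** *Let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace, $u\in\Pi$ a unit vector, and $R_\theta$ the rotation of $\Pi$ that fixes $\Pi^\perp$. Let $T$ be a Lorentz transformation that fixes $\Pi^\perp$ pointwise and acts as an orientation-preserving isometry on the hyperbolic plane in $\mathbb R\oplus\Pi$. Assume $To\ne o$, and put $\beta(X)=\mathbb E_\theta\log(X_0+\langle R_\theta\bar X,u\rangle)$. Then, for all points $X,Y$,*

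$$
\mathbb E_\theta\log\sinh\frac{d(R_\theta X,TR_\theta Y)}2\ge\log\sinh\frac{d(o,To)}2+\frac{\beta(X)+\beta(Y)}2 .
$$

*Equality holds if $X=Y$ and $T$ has no fixed point in that hyperbolic plane.*

*Proof.* Write $X=c_X\hat X+X_\perp$, where $X_\perp\in\Pi^\perp$, $c_X=\sqrt{1+|X_\perp|^2}$, and $\hat X$ lies in the hyperbolic plane. Decompose $Y$ likewise. Let $d_\theta=d(R_\theta X,TR_\theta Y)$ and $\hat d_\theta=d(R_\theta\hat X,TR_\theta\hat Y)$. Then

$$
\cosh d_\theta=c_Xc_Y\cosh\hat d_\theta-\langle X_\perp,Y_\perp\rangle .
$$

Cauchy–Schwarz gives $c_Xc_Y\ge1+\langle X_\perp,Y_\perp\rangle$. Hence $\cosh d_\theta-1\ge c_Xc_Y(\cosh\hat d_\theta-1)$, that is,

$$
\sinh(d_\theta/2)\ge\sqrt{c_Xc_Y}\,\sinh(\hat d_\theta/2). \tag{7}
$$

Equality holds when $X=Y$.

Identify the plane with the complex unit disc so that $u=1$. Let $a,b$ represent $\hat X,\hat Y$. Write $T(\zeta)=(p\zeta+q)/(\bar q\zeta+\bar p)$ with $|p|^2-|q|^2=1$, so that $|q|=\sinh(d(o,To)/2)$. We have $1-|T\zeta|^2=(1-|\zeta|^2)/|\bar q\zeta+\bar p|^2$. Formula (2) therefore gives

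$$
\sinh\frac{\hat d_\theta}2=\frac{|P(e^{i\theta})|}{t_at_b},\qquad P(\zeta)=\bar q\,ab\,\zeta^2+(\bar pa-pb)\zeta-q .
$$

By Jensen's formula, $\mathbb E_\theta\log|P(e^{i\theta})|\ge\log|q|$, with equality if $P$ has no zero in the open disc. When $a=b$, such a zero $\zeta$ would make $a\zeta$ a fixed point of $T$.

Finally, $X_0+\langle R_\theta\bar X,u\rangle=c_X|1+e^{i\theta}a|^2/t_a^2$, so $\beta(X)=\log(c_X/t_a^2)$. The same holds for $Y$. Taking logarithms in (7) and averaging proves the lemma. □

*Proof of Theorem 4.1.* Let $T_x$ be the isometry that sends $o$ and its standard frame to $x$ and $E(x)$. Define $T_y$ likewise. Put $T=T_x^{-1}T_y$, $X=\exp_ov$, and $Y=\exp_o\tilde v$. Then

$$
d(x',y')=d(QX,TQY),\qquad d(o,To)=d(x,y).
$$

Suppose first that $E$ is radial. After an isometry, its base point and base frame are the standard ones. Then $T_x$ and $T_y$ are boosts. Choose $\Pi$ containing their two directions, so that $T$ satisfies the hypotheses of Lemma A.1. Apply the lemma to $QX,QY$ and average over $Q$. Since $R_\theta Q$ has the law of $Q$ and $\mathbb E\beta(QX)=\gamma_d(|v|)$, we obtain (5).

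On the disc, boosts and their inverses are positive definite matrices in $SU(1,1)$. A product of two such matrices has positive eigenvalues. Thus $T$ is not elliptic, and it is not the identity, so it has no fixed point in the disc. This proves the equality statement.

Suppose next that $d$ is even and the frames have the same orientation. Write $T=T_0K$, with $T_0$ a boost in a unit direction $u$ and $K\in SO(d)$. In even dimension, $K$ is a direct sum of plane rotations, so it commutes with an orthogonal complex structure $J$. Let $\Pi=\operatorname{span}(u,Ju)$, oriented so that $R_\theta u=e^{\theta J}u$. Conjugating a boost by a rotation only rotates its direction, so $e^{-\theta J}T_0e^{\theta J}=R_\theta^{-1}T_0R_\theta$. Consequently,

$$
d(e^{\theta J}QX,\,Te^{\theta J}QY)=d(R_\theta QX,\,T_0R_\theta KQY).
$$

Apply the lemma to $T_0$ and the points $QX,KQY$. Both $e^{\theta J}Q$ and $KQ$ are Haar distributed, and (5) follows.

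For (6), return to the original ball coordinates. Whatever the frame, $x'$ is uniform on a hyperbolic sphere about $x$. It has the law of $x\oplus Qa$ with $a=\tau(v)$. Also, $N(x,Qa)$ has the law of $|e_1+r\omega|^2$ with $r=|x||a|$. Spherical means of the subharmonic function $\log|\cdot|$ are nondecreasing in the radius. By (3),

$$
\mathbb E\log\frac{t_x^2}{t_{x'}^2}\le\mathbb E\log\frac{\big|e_1+|a|\omega\big|^2}{1-|a|^2}=\gamma_d(|v|). \tag{8}
$$

The same holds for $y$. Combining (2), (5), and (8) gives (6). □

*Proof of Theorem 4.2.* Apply (6) conditionally on $\mathcal G_\ell$. By induction, $x_\ell\ne y_\ell$ almost surely and $\log(2/|x_\ell-y_\ell|)$ is a nonnegative supermartingale.

The same argument applies to $x_\ell$ and a fixed point $c\in\mathbb B\setminus\{x\}$, by taking $\tilde v=0$. Thus $|x_\ell-c|$ converges almost surely. Using $d+1$ affinely independent points $c$ shows that $x_\ell$ converges. Fatou's lemma now gives

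$$
\mathbb E\log\frac2{|\Phi_\infty(x)-\Phi_\infty(y)|}\le\log\frac2{|x-y|}.
$$

In particular, the two limits differ almost surely. □

**Lemma A.2.** *There is $C_d<\infty$ such that $\operatorname{Var}\log|P(Q)|\le C_d$ for every polynomial $P$ of degree at most two in the matrix entries that is not identically zero on $SO(d)$.*

*Proof.* In Hurwitz's parameterization, a Haar rotation is a product of $k=\binom d2$ coordinate-plane rotations whose angles have a bounded joint density on the torus (Diaconis & Forrester, 2017). In these angles, $P$ is a nonzero trigonometric polynomial of degree at most two in each variable. In particular, $\log|P|$ is square integrable.

Fix generic values of all angles but one. Factoring shows that $\log|P|$ is a constant plus at most four terms $\log|1-ce^{\pm i\theta}|$ with $|c|\le1$. Each term has mean zero and second moment $\frac12\sum_{j\ge1}|c|^{2j}/j^2<1$. So the variance in one uniform angle is at most $16$.

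The Efron–Stein inequality bounds the variance under a product measure by the sum of the expected one-variable variances (Boucheron et al., 2013, Theorem 3.1). The variance under the uniform measure is therefore at most $16k$. Passing to a bounded density multiplies this bound by at most its supremum. □

*Proof of Theorem 4.4, part 1.* Fix a nonzero tangent vector $u$ at $x$. Let $u_\ell=D\Phi_\ell(x)u$ and $\Delta_\ell=\log(\|u_{\ell+1}\|/\|u_\ell\|)$, using Riemannian norms.

Condition on $\mathcal G_\ell$ and suppose $u_\ell\ne0$. On the hyperboloid, $F_\ell(y)=T_yQ_\ell\exp_o(h_\ell f_\ell(y))$. Thus $u_{\ell+1}$ is affine in $Q_\ell$, and the difference quotients that define it converge uniformly in $Q_\ell$. Apply (5) to $x_\ell$ and $\exp_{x_\ell}(\varepsilon u_\ell)$, and let $\varepsilon\to0$. The logarithms of the quotients are uniformly bounded above, so the reverse Fatou lemma gives

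$$
\mathbb E[\Delta_\ell\mid\mathcal G_\ell]\ge\gamma_d(z_\ell).
$$

In particular, $u_{\ell+1}\ne0$ almost surely.

Since $\|u_{\ell+1}\|^2$ has degree at most two in $Q_\ell$, Lemma A.2 bounds the conditional variance of $\Delta_\ell$ uniformly. The martingale strong law gives $\sum_{\ell<L}(\Delta_\ell-\mathbb E[\Delta_\ell\mid\mathcal G_\ell])=o(L)$ almost surely. The claim follows from $L\lambda_L(x)\ge\sum_{\ell<L}\Delta_\ell$. □

## B UPPER BOUNDS UNIFORM IN DEPTH

In this appendix, $C$ denotes absolute constants.

**Lemma B.1.** *For $x,a\in\mathbb B$,*

$$
\mathbb Eg(x,Qa)^2\le1,\qquad\mathbb Eg(x,Qa)^{1/8}\le1-\tfrac{15}{256}|a|^2,\qquad\mathbb EN(x,Qa)^{-1/4}\le C .
$$

*Proof.* Let $r=|x||a|$ and $0<\alpha\le1$. Rotating $Qa$ in a plane containing $x$ gives $N=1+r^2+2r'\cos\theta$ with $0\le r'\le r$. The average of $N^{-\alpha}$ over $\theta$ is even and convex in $r'$, so it is largest at $r'=r$. Parseval's identity then gives

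$$
\mathbb EN^{-\alpha}\le\mathbb E_\theta|1+re^{i\theta}|^{-2\alpha}=\sum_{j\ge0}\Big(\frac{(\alpha)_j}{j!}\Big)^2r^{2j},
$$

where $(\alpha)_j$ is the rising factorial. For $\alpha=1/4$ the coefficients are $O(j^{-3/2})$, which proves the third bound.

Since $(j+\alpha)^2\le(j+1)(j+\alpha^2)$, the series is at most $\sum_j(\alpha^2)_jr^{2j}/j!=(1-r^2)^{-\alpha^2}$. Hence $\mathbb Eg^{2\alpha}\le(1-|a|^2)^{\alpha-\alpha^2}$. Take $\alpha=1$ and $\alpha=1/16$. □

The next lemma shows that a layer can expand $\delta$ only slightly on average when both points are near the sphere.

**Lemma B.2.** *Let $x\ne y$ and $a,b\in\mathbb B$. Put $\delta_0=\delta(x,y)$, $t=\max(t_x,t_y)$, and $s=\max(|a|,|b|)+\delta(a,b)/\delta_0$. Then*

$$
\mathbb E\,\delta(x\oplus Qa,\,y\oplus Qb)^{1/8}\le\delta_0^{1/8}\big(1+Ct^{1/8}s^2\big).
$$

*Proof.* By (3), the new distance is $|U+V|$, where

$$
\begin{aligned}
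U&=\big(x-y,\ g(x,Qa)(t_x-t_y)\big),\\
V&=\big(t_x^2w(x,Qa)-t_y^2w(y,Qb),\ t_y[g(x,Qa)-g(y,Qb)]\big).
\end{aligned}
$$

Lemma B.1 gives $\mathbb E|U|^2\le\delta_0^2$. We will use

$$
|x-y|\le\delta_0,\qquad|t_x^2-t_y^2|\le2t\delta_0,\qquad|a-b|\le s\delta_0,\qquad|t_a-t_b|\le s\delta_0 .
$$

*Case $s\le1/2$.* On the convex set $\{|x|\le1,\ |a|\le s\}$ we have $N\ge1/4$. Write $w=a+w_2$ and $g=1-\langle x,a\rangle+g_2$. Differentiating the explicit formulas shows that $w_2$, $g_2$, and their derivatives in $x$ are bounded by $Cs^2$. Their derivatives in $a$ are bounded by $Cs$. These constants do not depend on $d$.

Accordingly, $V=V_1+V_2$, where $V_1$ is linear in $Q$ and

$$
\mathbb EV_1=0,\qquad|V_1|\le Cts\delta_0,\qquad|V_2|\le Cts^2\delta_0 .
$$

Also $U=U_0+U_1$, where $U_0=(x-y,t_x-t_y)$ is deterministic and $|U_1|\le Cs\delta_0$. Therefore

$$
\mathbb E|U+V|^2=\mathbb E|U|^2+2\mathbb E\langle U_0,V_2\rangle+2\mathbb E\langle U_1,V\rangle+\mathbb E|V|^2\le\delta_0^2(1+Cts^2).
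$$

Jensen's inequality and $t\le t^{1/8}$ give the claim.

*Case $s>1/2$.* Put $\Theta=1/\min\{1,N(x,Qa),N(y,Qb)\}$. The two values of $N$ differ by at most $Cs\delta_0$. So do the numerators of $w$ and of $g$, and these numerators are bounded by $2$. It follows that $|V|\le Ct\Theta^2s\delta_0$. By Lemma B.1, $\mathbb E\Theta^{1/4}\le C$. Hence

$$
\mathbb E|U+V|^{1/8}\le\mathbb E|U|^{1/8}+\mathbb E|V|^{1/8}\le\delta_0^{1/8}\big(1+C(ts)^{1/8}\big).
$$

In this case $s^{1/8}\le4s^2$, which completes the proof. □

*Proof of Theorem 4.3.* Put $\delta_\ell=\delta(x_\ell,y_\ell)$, $a_\ell=m_\ell(x_\ell)$, $b_\ell=m_\ell(y_\ell)$, and $\nu_\ell=\delta(a_\ell,b_\ell)/\delta_\ell$. Write $\mathbb E_\ell$ for expectation given $\mathcal F_\ell$.

Since $\delta_\ell\le2$, the parameter in Lemma B.2 satisfies $s_\ell\le|a_\ell|+3\nu_\ell$. By (4),

$$
\mathbb E_\ell s_\ell^2\le(1+3\Lambda)^2\,\mathbb E_\ell|a_\ell|^2,
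$$

and the same holds with $b_\ell$ in place of $a_\ell$. Lemma B.2 gives $\mathbb E_\ell\delta_{\ell+1}^{1/8}\le\delta_\ell^{1/8}(1+Y_\ell)$, where

$$
Y_\ell=C(1+\Lambda)^2\Big(t_{x_\ell}^{1/8}\,\mathbb E_\ell|a_\ell|^2+t_{y_\ell}^{1/8}\,\mathbb E_\ell|b_\ell|^2\Big).
$$

By (3) and Lemma B.1,

$$
\tfrac{15}{256}\,t_{x_\ell}^{1/8}\,\mathbb E_\ell|a_\ell|^2\le t_{x_\ell}^{1/8}-\mathbb E_\ell t_{x_{\ell+1}}^{1/8},
$$

and likewise for $y_\ell$. Taking expectations and telescoping yields $\mathbb E\sum_\ell Y_\ell\le C(1+\Lambda)^2$. This is the step that removes the dependence on depth and scale.

The process $M_L=(\delta_L/\delta_0)^{1/8}\exp(-\sum_{\ell<L}Y_\ell)$ is a nonnegative supermartingale starting at $1$. Thus $\mathbb P(\sup_LM_L\ge e^u)\le e^{-u}$, and $\mathbb E\log\sup_LM_L\le1$. It follows that

$$
\mathbb E\sup_L\log(\delta_L/\delta_0)\le C(1+\Lambda)^2 .
$$

On $\{|x|\le\tanh(R/2)\}$, the map $x\mapsto(x,t_x)$ has Lipschitz constant at most $\cosh(R/2)$. Together with $|x_L-y_L|\le\delta_L$, this proves $\mathbb E\sup_LS_L\le B$.

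By (6), $S_L$ is a submartingale with $S_0=0$. Let $L_*$ be the first depth at which $S_L<-u$. Optional stopping gives

$$
0\le\mathbb ES_{L\wedge L_*}\le B-u\,\mathbb P(L_*\le L).
$$

Hence $\mathbb P(\inf_LS_L<-u)\le B/u$. Markov's inequality gives the same bound for $\mathbb P(\sup_LS_L>u)$. □

*Proof of Theorem 4.4, part 2.* Apply Theorem 4.3 to $y=x+e_i/k$ and let $k\to\infty$. Fatou's lemma shows that $\sup_L|D\Phi_L(x)e_i|<\infty$ almost surely for each $i$. Since

$$
\|D\Phi_L(x)\|_{\rm op}=\frac{t_x^2}{t_{x_L}^2}\,\|D\Phi_L(x)\|_E,
$$

we have $L\lambda_L(x)\le-\log t_{x_L}^2+O(1)$.

The increments of $-\log t_{x_\ell}^2$ are $\log N(x_\ell,Q_\ell a_\ell)-\log t_{a_\ell}^2$. Given $\mathcal G_\ell$, their means are at most $\gamma_d(z_\ell)$ by (8), and their variances are bounded by Lemma A.2. The martingale strong law and part 1 now give

$$
L\bar\gamma_L-o(L)\le L\lambda_L(x)\le-\log t_{x_L}^2+O(1)\le L\bar\gamma_L+o(L).
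$$

Finally, $d(x,x_L)=-\log t_{x_L}^2+O(1)$. □

## C PROOFS FOR GAUSSIAN NETWORKS

*Proof of Proposition 4.5.* At $|v|=z$, the map $v\mapsto(\tau(v),t_{\tau(v)})$ has singular values $\frac12\operatorname{sech}(z/2)$ and $\tanh(z/2)/z$. Both are at most $\min(1/2,1/z)$. Hence

$$
\delta(\tau(v),\tau(\tilde v))\le|v-\tilde v|\min\{1/2,\ 4/|v|\}. \tag{9}
$$

For the second bound, integrate along the segment if $|v-\tilde v|\le|v|/2$, and use $\delta\le2$ otherwise.

Drop the layer index, assume $h>0$, and condition on $\phi$. Take $v=hW\phi(x)$ and $\tilde v=hW\phi(y)$, and put $\varepsilon=|\phi(x)-\phi(y)|$. Then $\mathbb E|v-\tilde v|^2=h^2\varepsilon^2$. In law, $v-\tilde v=\alpha v+\beta v^*$, where $v^*$ is an independent copy of $v$ and $\alpha^2+\beta^2=\varepsilon^2/|\phi(x)|^2\le\varepsilon^2$. Therefore

$$
\mathbb E\frac{|v-\tilde v|^2}{|v|^2}=\alpha^2+\frac d{d-2}\beta^2\le3\varepsilon^2 .
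$$

After averaging over $\phi$, the left side of (4) is at most $48\Lambda_0^2|x-y|^2\min(h^2,1)$.

By Paley–Zygmund, $\mathbb P(|v|\ge h/2)$ is bounded below by a positive absolute constant. Hence $\mathbb E|\tau(v)|^2\ge c\min(h^2,1)$ for an absolute $c>0$, and (4) follows. □

*Proof of Theorem 4.6.* We absorb $Q_\ell$ into $W_\ell$. Constants may now depend on all the fixed parameters.

The quantity $\mathbb E|m_\ell(x)|^2$ is a positive constant, so the first bound in (9) gives regularity, also for $d=2$. The $z_\ell$ are independent copies of $h|Z|$. Put $\rho(x)=t_x^2$. Theorem 4.4 and the strong law give, almost surely,

$$
\rho(x_L)\asymp e^{-d(x,x_L)}=e^{-\lambda L+o(L)},\qquad\lambda>0 .
$$

Set $w_\ell(y)=w(y,m_\ell(y))$ and $G_\ell(y)=g(y,m_\ell(y))^2$. Then

$$
F_\ell=\mathrm{id}+\rho\,w_\ell,\qquad\rho\circ F_\ell=\rho\,G_\ell .
$$

We have $1-|m_\ell|\ge e^{-h\|W_\ell\|_E}$ and $N\ge(1-|m_\ell|)^2$. Thus $|w_\ell|$, $\|Dw_\ell\|_E$, $|D\log G_\ell|$, and $G_\ell^{\pm1}$ are bounded on $\mathbb B$ by $K_\ell=Ce^{C\|W_\ell\|_E}\ge1$. The $K_\ell$ are independent, identically distributed, and integrable. So $\sum_{k<\ell}K_k\le K\ell$ for all $\ell$, with a finite random $K$.

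*Nearby trajectories escape uniformly.* Choose $C_1$ with $\rho(x_\ell)\le C_1e^{-3\lambda\ell/4}$, and let $\varepsilon=\lambda/(4K)$. If $\rho(y)\le2\rho(x)$ and $|y_k-x_k|\le\varepsilon$ for $k<\ell$, then

$$
\rho(y_\ell)\le2\rho(x_\ell)e^{\varepsilon K\ell}\le2C_1e^{-\lambda\ell/2}. \tag{10}
$$

Choose $L_0$ with $\sum_{\ell\ge L_0}2C_1e^{-\lambda\ell/2}K_\ell\le\varepsilon/3$. Then choose a relatively compact neighborhood $\mathcal U$ of $x$ on which $\rho(y)\le2\rho(x)$ and $|y_k-x_k|\le\varepsilon/3$ for $k\le L_0$. Since $|y_{\ell+1}-y_\ell|\le\rho(y_\ell)K_\ell$, induction shows that $|y_k-x_k|\le\varepsilon$ for all $k$. Thus (10) holds on $\mathcal U$ at every depth, and $\Phi_L$ converges uniformly there to a map into the sphere.

*The derivatives converge.* Propagate a vector $\xi_j$ from depth $j$ along the trajectory of $y\in\mathcal U$, and put $\eta_\ell=D\log\rho(y_\ell)\,\xi_\ell$. Then

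$$
\xi_{\ell+1}-\xi_\ell=\rho(y_\ell)\big(\eta_\ell w_\ell+Dw_\ell\,\xi_\ell\big),\qquad|\eta_{\ell+1}-\eta_\ell|\le K_\ell|\xi_\ell| .
$$

By (10), for a random constant $C_2$,

$$
|\xi_{\ell+1}-\xi_\ell|\le C_2(\ell+1)^2e^{-\lambda\ell/2}\Big(|\eta_j|+\max_{j\le k\le\ell}|\xi_k|\Big). \tag{11}
$$

The coefficients are summable. With $j=0$, the discrete Gronwall inequality shows that $D\Phi_L$ is bounded and converges uniformly on $\mathcal U$.

*The limit has rank $d-1$.* Given the earlier layers, $\det DF_\ell(x_\ell)$ is real analytic in $W_\ell$ and equals $1$ at $W_\ell=0$. Hence almost surely every $D\Phi_j(x)$ is invertible.

Take $y=x$ and $\xi_j\perp x_j$, so that $\eta_j=0$. For sufficiently large $j$, (11) gives $|\xi_L-\xi_j|\le|\xi_j|/2$ for all $L\ge j$. Thus the largest $d-1$ Euclidean singular values of $D\Phi_L(x)$ are $\asymp1$. In particular, the limit is a submersion into the sphere near $x$.

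*The last singular value.* At $x_\ell$ we have

$$
DF_\ell=I-2w_\ell x_\ell^\top+\rho\,Dw_\ell,\qquad G_\ell=1-2\langle x_\ell,w_\ell\rangle-\rho|w_\ell|^2 .
$$

Therefore $\det DF_\ell/G_\ell=1+O(\rho(x_\ell)K_\ell^{d+1})$. The errors are summable and no factor vanishes, so

$$
|\det D\Phi_L(x)|\asymp\prod_{\ell<L}G_\ell(x_\ell)\asymp\rho(x_L).
$$

The smallest Euclidean singular value is thus $\asymp\rho(x_L)$. Multiplying all singular values by the metric factor $\rho(x)/\rho(x_L)$ proves part 1.

Each fixed $x$ almost surely has a neighborhood on which $\Phi_L$ converges in $C^1$ to a submersion. By Fubini's theorem, the union of all such neighborhoods almost surely has full measure. Preimages of null sets under a $C^1$ submersion are null, which proves part 2. □

## D LIMITATIONS

The results describe initialization in exact arithmetic and give no guarantee for training or generalization. Isotropy excludes layers with a systematic pull toward a center, such as recentering or clipping of the hidden state. The upper bounds need (4), which is not guaranteed for a branch that reads unnormalized logarithmic coordinates. The lower bounds still apply to such a branch. Theorems 4.2 and 4.3 concern inputs chosen independently of the weights. The constants in Theorem 4.6 are random and may depend on the dimension and the residual scale.
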